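# Slower-than-exponential forgetting in the mean-field dynamics of associative memory models

Claude

*Autonomous unpublished manuscript*

## Abstract

An overloaded associative memory can recall a cued pattern transiently, after which the overlap with that pattern decays slowly. Clark's dynamical mean-field theory (DMFT) describes this process for graded neurons, but numerical solutions reach only finite times. We prove bounds on these equations that hold at all times, for tanh neurons, binary patterns, a cue corrupted by Gaussian noise, and a time step below one. As long as activity stays bounded away from zero, the overlap is at least exponentially small in the number of macroscopic moves the state has made, however long those moves take. This holds at every load for the Hopfield model and for dense models of even order $n$. An active network therefore cannot both come to rest and forget its cue. Combining this inequality with energy dissipation, we show that the normalized overlap is at least $\exp[-o(\sqrt t)]$ at every load and gain, with a smaller time step required for dense models. No bound of this generality can exceed order $t^{-3/4}$, which we show is the exact decay law of the Hopfield model at weak gain. The main step is a proof that an active state with small overlap must remain sensitive to inputs received in macroscopically different states.

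## I. Introduction

Equilibrium theory predicts that the retrieval states of a Hopfield network disappear above a critical load [1]. Clark [2] showed that the dynamics are more forgiving. He derived and numerically solved a DMFT for graded-activity Hopfield and dense models. Above capacity, the overlap with a cued pattern rises quickly and then decays slowly, together with the energy. He attributed this to slow regions of the energy landscape near the stored patterns, and left the late-time behavior of the overlap undetermined.

We ask how far this picture extends. Slow regions near a pattern can delay the departure of the state, but they say little about what happens once the overlap is small. Slow motion alone is also insufficient. A state that has moved a distance $d$ can have lost an amount $d$ of overlap, so this estimate is empty after a finite distance. The overlap might still collapse exponentially at late times or large loads.

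We show that it does not. The controlling quantity is the number $M_\epsilon(t)$ of times that the state has moved a fixed distance $\epsilon$ by time $t$. Our results concern the DMFT of Ref. [2], with tanh neurons, binary patterns, Gaussian cue noise and time step $\Delta<1$.

1. If activity stays bounded away from zero, the overlap satisfies $m(t)\ge \exp[-B(1+M_\epsilon(t))]$ for constants $B,\epsilon>0$ (Theorem 1).
2. In the Hopfield model with gain $g<\sqrt\alpha/(1+\sqrt\alpha)^2$, where $\alpha$ is the load, activity dies out and the normalized overlap has exact order $t^{-3/4}$ (Theorem 2).
3. At every load and gain, the normalized overlap is at least $\exp[-o(\sqrt t)]$. For dense models we assume an explicit upper bound on $\Delta$ (Theorem 3).

The fastest forgetting in this class thus lies between $\exp[-o(\sqrt t)]$ and $t^{-3/4}$. We do not close this gap. The lower bounds require no basin of attraction, no proximity to capacity and no ansatz for the long-time solution. Earlier work is reviewed in the Discussion.

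## II. Mean-field equations for Hopfield and dense models

### A. Network

The network has $N$ neurons and stores $P=\alpha N^n$ independent, uniformly random patterns $\xi^\mu\in\{\pm1\}^N$. Here $n=1$ (the Hopfield model) or $n$ is even. With $\phi=\tanh$ and $\beta=g/\sqrt\alpha$, the dynamics are

$$x_i(t+1)=(1-\Delta)x_i(t)+\Delta\beta\sum_\mu\xi_i^\mu\Big(\frac1N\sum_j\xi^\mu_j\phi(x_j(t))\Big)^n .$$

The cue is $x_i(0)=a\xi_i^1+z_i$, with independent $z_i\sim\mathcal N(0,\sigma^2)$. Throughout, $\alpha,g,a,\sigma>0$ and $0<\Delta<1$.

### B. Single-site process

Ref. [2] describes the limit $N\to\infty$ by the following equations. They are our starting point, and every theorem below is a statement about them.

Let $\xi$ be a uniform sign, let $z\sim\mathcal N(0,\sigma^2)$, and let $\eta$ be a centered Gaussian process with covariance $C^\eta$, all independent. Set $x_0=a\xi+z$, $\phi_t=\phi(x_t)$, and

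$$x_{t+1}=(1-\Delta)x_t+\Delta h_t,\qquad h_t=\beta\xi\,m(t)^n+\eta_t+\sum_{s\le t}F(t,s)\phi_s. \tag{1}$$

The order parameters are

$$m(t)=\mathbb E[\xi\phi_t],\qquad C(t,s)=\mathbb E[\phi_t\phi_s],\qquad S(t,s)=\mathbb E\,\frac{\partial\phi_t}{\partial\eta_s}.$$

Derivatives are taken with $m$ and $F$ fixed, and $S(t,s)=0$ for $s\ge t$.

**Hopfield model ($n=1$).** In matrix notation,

$$K=(1-\beta S)^{-1},\qquad C^\eta=g^2KCK^T,\qquad F=\alpha\beta K. \tag{2}$$

**Dense models ($n$ even).** Let $P_{j,k}(t,s)=\mathbb E[u_t^ju_s^k]$, where $u\sim\mathcal N(0,C)$. Then $C^\eta=g^2P_{n,n}$, and for $s<t$,

$$F(t,s)=g^2n^2S(t,s)P_{n-1,n-1}(t,s),\qquad F(t,t)=g^2n(n-1)\sum_sS(t,s)P_{n-2,n}(t,s). \tag{3}$$

The equations are causal and determine the order parameters recursively. The normalized overlap is $\bar m(t)=m(t)/\sqrt{C(t,t)}$. Note that $C(t,t)\le1$.

### C. Notation and Gaussian tools

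We write $\langle y,y'\rangle=\mathbb E[yy']$ and $\|y\|^2=\langle y,y\rangle$. Thus $\|\phi_t\|$ is the root-mean-square activity, and $\|\phi_t-\phi_s\|$ is the distance between two network states.

The letters $B$ and $c$ denote positive constants that may change from line to line. They may depend on $n,\alpha,g,\Delta,a,\sigma$ and on an activity bound $q$, but never on time. The relation $\asymp$ means equality up to such constants.

Besides Gaussian integration by parts, Wick's formula and Hermite expansions, we use two published facts.

- **Association** [3]. If a Gaussian vector has nonnegative covariances, any two square-integrable, coordinatewise nondecreasing functions of it have nonnegative covariance. The property persists when independent real variables are adjoined.
- **The $L^1$ Poincaré inequality** [4]. A Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\;\mathbb E|\nabla f|$.

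## III. Structure of the DMFT

### A. Positivity

Although the synapses have both signs, the single-site process is monotone. Let $\mathcal K$ be the cone of Lipschitz functions of $\xi$, $z$ and finitely many $\eta_s$ that are jointly odd and nondecreasing in each argument.

**Lemma 1.** *For every $t$, we have $x_t,\phi_t\in\mathcal K$ and $m(t)>0$. All entries of $C,S,C^\eta,F$, and of $K$ when $n=1$, are nonnegative. Also $\langle y,y'\rangle\ge0$ for $y,y'\in\mathcal K$.*

*Proof.* Suppose that $x_0,\dots,x_t\in\mathcal K$ and that $C^\eta\ge0$ at times before $t$. Odd functions have mean zero, so association gives $m\ge0$ and $C\ge0$ up to time $t$. Monotonicity gives $S\ge0$.

The expansion $K=\sum_j(\beta S)^j$, or Wick's formula for $P_{j,k}$, then gives $F\ge0$ and $C^\eta\ge0$ up to time $t$. By Eq. (1), $x_{t+1}\in\mathcal K$. This completes the induction, and the last assertion is association.

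For strict positivity, let $x_t^\pm$ be the trajectories with $\xi=\pm1$ and the same $z$ and $\eta$. Put

$$d_t=x_t^+-x_t^-,\qquad\delta_t=\phi(x_t^+)-\phi(x_t^-).$$

Then $\mathbb E\delta_t=2m(t)$, $d_0=2a$, and

$$d_{t+1}=(1-\Delta)d_t+2\Delta\beta\,m(t)^n+\Delta\sum_{s\le t}F(t,s)\delta_s. \tag{4}$$

Hence $d_t\ge2a(1-\Delta)^t>0$. ∎

### B. Gradient formulation

We next express $h_t$ as the gradient of a fixed polynomial on a Hilbert space. Adjoin an infinite sequence of independent standard Gaussians to the probability space, and let $H$ be the resulting separable $L^2$ space. Let $\mathcal G\subset H$ be the closed span of these Gaussians and the $\eta_t$. It is orthogonal to $\xi$ and $z$. By integration by parts, the projection of $y\in\mathcal K$ onto $\mathcal G$ is

$$\sum_s\mathbb E[\partial y/\partial\eta_s]\,\eta_s. \tag{5}$$

**Hopfield model.** Define $\mu_t=\sqrt\alpha\sum_sK(t,s)\phi_s$. Equation (2) gives $\langle\eta_t,\eta_s\rangle=\beta^2\langle\mu_t,\mu_s\rangle$. There is therefore a linear isometry $G:H\to\mathcal G$ with $\eta_t=\beta G\mu_t$. (Map the orthogonal complement of the $\mu_t$ into the span of the adjoined Gaussians.)

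From Eq. (5) and $K=1+\beta SK$,

$$\mu_t=\sqrt\alpha\,\phi_t+\beta\sum_sS(t,s)\mu_s=(\sqrt\alpha+G^*)\phi_t. \tag{6}$$

Let $Q$ be the orthogonal projection onto $\xi$. Then

$$h_t=\beta W\phi_t,\qquad W=(\sqrt\alpha+G)(\sqrt\alpha+G^*)+Q. \tag{7}$$

Since $GG^*+Q\le1$, we have $0\le W\le(1+\sqrt\alpha)^2$. Thus $h_t=\nabla V(\phi_t)$ for the convex function $V(y)=\frac\beta2\langle y,Wy\rangle$.

**Dense models.** Let $U$ be a linear isometry from $H$ onto a space of centered, jointly Gaussian variables in an auxiliary separable $L^2$ space $H'$. Put $u_t=U\phi_t$. Since $C^\eta=g^2P_{n,n}$, there is an isometry $G:H'\to\mathcal G$ with $\eta_t=gG[u_t^n]$. Define

$$V(y)=\frac\beta{n+1}\langle\xi,y\rangle^{n+1}+g\big\langle y,G[(Uy)^n]\big\rangle. \tag{8}$$

Its gradient at $\phi_t$ is $\beta\xi m(t)^n+\eta_t+gnU^*[u_t^{n-1}G^*\phi_t]$. Equation (5) gives $G^*\phi_t=g\sum_sS(t,s)u_s^n$, and integration by parts gives

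$$U^*[u_t^{n-1}u_s^n]=(n-1)P_{n-2,n}(t,s)\phi_t+nP_{n-1,n-1}(t,s)\phi_s.$$

These reproduce both terms of Eq. (3), so again $h_t=\nabla V(\phi_t)$. The polynomial $V$ and its derivatives are bounded on the unit ball, because Hölder's inequality gives

$$\|(Uy_1)\cdots(Uy_n)\|\le\sqrt{(2n-1)!!}\;\|y_1\|\cdots\|y_n\|. \tag{9}$$

**Uniform estimates.** In both cases it follows that

$$\|h_t\|\le B\|\phi_t\|^n,\qquad\|x_t\|\le B,\qquad\|\eta_t-\eta_s\|\le B\|\phi_t-\phi_s\|,\qquad\|\eta_t\|\ge g\|\phi_t\|^n. \tag{10}$$

For $n=1$, the last inequality uses Lemma 1 and $K(t,t)=1$.

### C. Energy function

Let $\mathcal F(y)=\int_0^y\operatorname{artanh}$, which is bounded on $[-1,1]$. The energy

$$\mathcal E(t)=\mathbb E\,\mathcal F(\phi_t)-V(\phi_t)$$

is bounded and agrees with the DMFT energy of Ref. [2]. Set $\Gamma=0$ for $n=1$ and $\Gamma=gn(n+1)\sqrt{(2n-1)!!}$ for even $n$. We call the time step *admissible* if

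$$\Delta(1+\Gamma)<2.$$

For the Hopfield model this is automatic.

**Lemma 2.** *For an admissible time step,*

$$\mathcal E(t)-\mathcal E(t+1)\ge c\,\|\phi_{t+1}-\phi_t\|^2. \tag{11}$$

*Consequently $\sum_t\|\phi_{t+1}-\phi_t\|^2<\infty$, and both $\|x_{t+1}-x_t\|$ and $\|x_t-h_t\|$ tend to zero.*

*Proof.* Put $v_t=x_{t+1}-x_t$ and $y=\phi_{t+1}-\phi_t$. Along the segment from $\phi_t$ to $\phi_{t+1}$, the Hessian of $V$ is at least $-\Gamma$. Indeed, for even $n$ the first term of Eq. (8) is convex there because $m\ge0$, and Eq. (9) bounds the Hessian of the second term by $\Gamma$. Since also $\mathcal F''\ge1$,

$$\mathcal E(t+1)-\mathcal E(t)\le\langle x_{t+1}-h_t,y\rangle-\tfrac12(1-\Gamma)\|y\|^2.$$

Now $x_{t+1}-h_t=-(1/\Delta-1)v_t$ and $\langle v_t,y\rangle\ge\|y\|^2$. This proves Eq. (11) with $c=1/\Delta-(1+\Gamma)/2$.

Finally, $v_{t+1}=(1-\Delta)v_t+\Delta(h_{t+1}-h_t)$, and $\nabla V$ is Lipschitz on the unit ball. Hence $v_t=\Delta(h_t-x_t)\to0$. ∎

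### D. Long-term memory

In a static mean-field solution with zero overlap, each activation is a function of its present cavity field. The next lemma implies that the dynamics cannot reach such a state with a short memory. The proof tracks how much of the state at time $t$ lies in the span of the earliest states.

**Lemma 3.** *For each $q>0$ there is $c>0$ such that, whenever $\|\phi_t\|\ge q$,*

$$\omega:=m(t)+\sum_{s<t}S(t,s)\|\eta_t-\eta_s\|\ge c.$$

*Proof.* We assume that $\omega$ is small and derive a contradiction.

*Step 1: the activation is nearly a function of $\eta_t$.* Fix the path $\eta$. Let $f(y)$ be the value of $\phi_t$ when $x_0=y$ and $\xi=+1$ in Eq. (1). This function is nondecreasing, with $\phi(x_t^+)=f(z+a)$ and $\phi(x_t^-)\le f(z-a)$. Therefore

$$\mathbb E|\phi_t-f(z+a)|=m(t),\qquad\mathbb E[f(z+a)-f(z-a)]\le2m(t).$$

For an independent copy $z'$ of $z$, and fixed $\eta$,

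$$\begin{aligned}
\mathbb E|f(z+a)-f(z'+a)|&=2\int f'(w+a)\,\mathbb P(z<w)\,\mathbb P(z>w)\,dw,\\
\mathbb E[f(z+a)-f(z-a)]&=\int f'(w+a)\,\mathbb P(w<z<w+2a)\,dw.
\end{aligned}$$

The ratio $\mathbb P(z<w)\mathbb P(z>w)/\mathbb P(w<z<w+2a)$ is continuous and has limits $0$ and $1$ at $-\infty$ and $+\infty$. It is therefore bounded. Resampling $(\xi,z)$ thus changes $\phi_t$ by at most $Bm(t)$ in $L^1$. With $\bar\phi=\mathbb E[\phi_t\mid\eta]$, we obtain

$$\mathbb E|\phi_t-\bar\phi|\le Bm(t). \tag{12}$$

The part of $\eta_s$ orthogonal to $\eta_t$ has norm at most $\|\eta_s-\eta_t\|$. The derivative $\partial\bar\phi/\partial\eta_s$ is nonnegative and has mean $S(t,s)$. Applying the $L^1$ Poincaré inequality with $\eta_t$ fixed gives

$$\mathbb E|\bar\phi-\Phi|\le\sqrt{\pi/2}\sum_sS(t,s)\|\eta_s-\eta_t\|,\qquad\Phi=\mathbb E[\phi_t\mid\eta_t].$$

All these activations lie in $[-1,1]$, so

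$$\|\phi_t-\Phi\|\le B\sqrt\omega. \tag{13}$$

*Step 2: from fields to states.* Let $\Pi_k$ be the orthogonal projection onto the span of $\phi_0,\dots,\phi_k$. Define

$$r_k=\frac{\|\Pi_k\phi_t\|^2}{\|\phi_t\|^2},\qquad\rho_k=\frac{\|\mathbb E[\eta_t\mid\eta_0,\dots,\eta_k]\|^2}{\|\eta_t\|^2},$$

with $r_{-1}=\rho_{-1}=0$. Note that $r_t=1$.

Expand $\Phi$ in Hermite polynomials of $Z=\eta_t/\|\eta_t\|$, and let $p_j$ be the fraction of $\|\Phi\|^2$ in degree $j$. Then $p_0=0$. For small $\omega$, Eq. (13) gives $\|\Phi\|\ge q/2$.

The distance from $\Phi$ to a linear function $bZ$ is at least $q/4$ when $|b|\le q/4$. Otherwise it is at least $\|(q|Z|/4-1)_+\|$, because $|\Phi|\le1$. Hence $p_1\le1-c_0$, where $c_0\in(0,1)$ depends only on $q$.

The states $\phi_0,\dots,\phi_{k+1}$ are functions of $\xi,z,\eta_0,\dots,\eta_k$. The conditional expectation of $\Phi$ given these variables has squared norm $\|\Phi\|^2\sum_jp_j\rho_k^j$. Using Eq. (13) and $\|\Phi\|\le\|\phi_t\|$,

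$$r_{k+1}\le\sum_jp_j\rho_k^j+B\sqrt\omega\le\rho_k-c_0\rho_k(1-\rho_k)+B\sqrt\omega. \tag{14}$$

*Step 3: from states to fields.* Let $\Xi(r)=\mathbb E[Z_1^nZ_2^n]/(2n-1)!!$, where $Z_1,Z_2$ are standard Gaussians with correlation $r\in[0,1]$. We claim that

$$\rho_k\le\Xi(r_k)+B\omega. \tag{15}$$

For even $n$, the isometry $G$ shows that $\rho_k$ is the fraction of $\|u_t^n\|^2$ in the span of $u_0^n,\dots,u_k^n$. This is at most

$$\frac{\|\mathbb E[u_t^n\mid u_0,\dots,u_k]\|^2}{\|u_t^n\|^2}=\Xi(r_k).$$

For $n=1$, we have $\Xi(r)=r$. The vectors $\mu_0,\dots,\mu_k$ and $\phi_0,\dots,\phi_k$ have the same span, so $\rho_k=\|\Pi_k\mu_t\|^2/\|\mu_t\|^2$. By Eq. (6),

$$\Big\|\sqrt\alpha\,\phi_t-\Big(1-\beta\sum_sS(t,s)\Big)\mu_t\Big\|\le\beta\sum_sS(t,s)\|\mu_t-\mu_s\|\le\omega.$$

The unit vectors along $\phi_t$ and $\mu_t$ therefore agree, up to sign, within $B\omega$. This proves Eq. (15).

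*Step 4: a barrier.* The function $\Xi$ is increasing, and some $r_*\in(0,1)$ satisfies $\Xi(r_*)\le r_*$. For $n=1$, take $r_*=1/2$. For even $n$, use $\Xi(1)=1$ and $\Xi'(1)=n^2/(2n-1)>1$.

The right side of Eq. (14) is increasing in $\rho_k$. If $r_k\le r_*$, then Eqs. (14) and (15) give

$$r_{k+1}\le r_*-c_0r_*(1-r_*)+B\sqrt\omega.$$

This is at most $r_*$ when $\omega$ is below a constant independent of $k$ and $t$. Induction from $r_{-1}=0$ then gives $r_t\le r_*<1$, a contradiction. ∎

We now locate the response that Lemma 3 guarantees.

**Lemma 4.** *For each $q>0$ there is $\epsilon>0$ such that, if $\|\phi_t\|\ge q$ and $m(t)\le\epsilon$, then*

$$\sum_{s\in I_t}S(t,s)\ge\epsilon,\qquad I_t=\{1\le s<t:\ \|\phi_t-\phi_s\|\ge\epsilon\}.$$

*Proof.* We bound the other contributions to $\omega$, with constants independent of $\epsilon$.

First consider times with $\|\phi_t-\phi_s\|<\epsilon$. For small $\epsilon$, Eq. (10) gives $C^\eta(s,t)\ge\|\eta_t\|^2/2$ at these times. Moreover,

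$$\sum_sS(t,s)C^\eta(s,t)=\langle\phi_t,\eta_t\rangle\le\|\eta_t\|,$$

and every term is nonnegative. These times thus carry total response at most $2/\|\eta_t\|\le B$, and contribute at most $B\epsilon$ to $\omega$.

Next consider $s=0$. We have $\partial x_1/\partial z\ge1-\Delta$ and $\partial x_1/\partial\eta_0=\Delta$. The linearization of Eq. (1) has nonnegative coefficients, so $\partial\phi_t/\partial\eta_0\le\frac{\Delta}{1-\Delta}\,\partial\phi_t/\partial z$. Integration by parts and Eq. (12) yield

$$S(t,0)\le B\,\mathbb E[z(\phi_t-\bar\phi)]\le B\sqrt\epsilon.$$

Lemma 3 now gives $c\le B\sqrt\epsilon+B\sum_{s\in I_t}S(t,s)$. The claim follows for small $\epsilon$. ∎

For an admissible time step the state slows down, so the lags $t-s$ in $I_t$ diverge as $t\to\infty$. An active state of small overlap therefore has a nonvanishing response at diverging lags.

## IV. Results

### A. Overlap and distance traveled

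Let $M_\epsilon(t)$ be the largest $k$ for which there are times

$$0\le s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k\le t$$

with $\|\phi_{t_j}-\phi_{s_j}\|\ge\epsilon$ for every $j$. This count is determined by $C$, and

$$\epsilon M_\epsilon(t)\le\sum_{s<t}\|\phi_{s+1}-\phi_s\|. \tag{16}$$

**Theorem 1.** *Let $n=1$ or let $n$ be even. For each $q>0$ there are $\epsilon,B>0$ such that, whenever $\|\phi_s\|\ge q$ for all $s\le T$,*

$$m(T)\ge\exp\big[-B\,(1+M_\epsilon(T))\big].$$

*Proof.* Take $\epsilon$ from Lemma 4. All times below are at most $T$.

*Step 1: response produces feedback.* We show that

$$F(t,s)\ge c\,S(t,s)\qquad(1\le s<t). \tag{17}$$

For $n=1$, this follows from $K\ge\beta S$. For even $n$, Wick's formula gives $P_{n-1,n-1}(t,s)\ge C(t,s)^{n-1}$. It suffices to show that $C(t,s)\ge c$ for $s,t\ge1$.

The standard Gaussian $\zeta=G[1]$ is a static component of the cavity field, with $\langle\zeta,\eta_s\rangle=g\,\mathbb Eu_s^n\ge c$. Conditionally on $\zeta$, the field has covariances $g^2\operatorname{Cov}(u_t^n,u_s^n)\ge0$. Association gives

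$$C(t,s)\ge\mathbb E[f_t(\zeta)f_s(\zeta)],\qquad f_t(\zeta)=\mathbb E[\phi_t\mid\zeta].$$

Each $f_t$ is odd, nondecreasing and bounded by one. For $t\ge1$,

$$\mathbb E[\zeta f_t(\zeta)]\ge c\,S(t,t-1)=c\Delta\,\mathbb E\phi'(x_t)\ge c_1>0,$$

where we used $\|x_t\|\le B$. Choose $A>0$ with $\mathbb E[|\zeta|\mathbf 1_{|\zeta|>A}]\le c_1/2$. Then $f_t(A)\ge c_1/2$, and so $C(t,s)\ge(c_1/2)^2\,\mathbb P(|\zeta|>A)$. This proves Eq. (17).

*Step 2: passing through the nonlinearity.* We follow $L_t=\mathbb E\log\delta_t$, with $d_t$ and $\delta_t$ as in Eq. (4). Suppose a random variable $w$ satisfies $0<w\le\min(d_t,2)$. Since $\phi'(x)\ge e^{-2|x|}$, we have $\delta_t\ge w\,e^{-2|x_t^-|-4}$. Equation (10) and Jensen's inequality give

$$\log[2m(t)]\ge L_t\ge\mathbb E\log w-B. \tag{18}$$

In particular, $L_0\ge-B$.

*Step 3: induction.* If $m(t)>\epsilon$, Eq. (4) gives $d_{t+1}\ge2\Delta\beta\epsilon^n$, so $L_{t+1}\ge-B$.

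Otherwise, let $\pi$ be the probability vector on $I_t$ proportional to $S(t,\cdot)$. Lemma 4 and Eqs. (4) and (17) give

$$d_{t+1}\ge c\sum_{s\in I_t}\pi_s\delta_s.$$

We may take $c\le1$, so the right side is at most $2$. By Eq. (18) and concavity of the logarithm,

$$L_{t+1}\ge-B+\sum_{s\in I_t}\pi_sL_s.$$

Every $s\in I_t$ satisfies $M_\epsilon(s)+1\le M_\epsilon(t+1)$. Induction gives $L_t\ge-B(1+M_\epsilon(t))$, and Eq. (18) completes the proof. ∎

The instantaneous self-coupling enters the positivity arguments only through $F(t,t)\ge0$. Theorem 1 therefore also holds for the Hopfield DMFT with the diagonal removed, where $F(t,t)=0$ and $h_t=\beta(W-\alpha)\phi_t$.

The theorem turns the correspondence between energy and overlap observed in Ref. [2] into explicit inequalities.

**Corollary.** *Suppose that $\inf_t\|\phi_t\|>0$.*

*(a) If $\phi_t$ converges in mean square, then $\inf_tm(t)>0$.*

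*(b) If the time step is admissible, then $m(t)\ge\exp[-o(\sqrt t)]$.*

*(c) If the time step is admissible and $\mathcal E(t)-\mathcal E(\infty)=O(t^{-\theta})$, then for $t\ge1$,*

$$m(t)\ge\begin{cases}\exp[-Bt^{(1-\theta)/2}]&0<\theta<1,\\ c\,t^{-B}&\theta=1,\\ c&\theta>1.\end{cases}$$

*Proof.* In (a), $M_\epsilon(t)$ is bounded. In (b), the increments in Eq. (16) are square summable by Lemma 2, so their partial sums are $o(\sqrt t)$. In (c), Eq. (11) and Cauchy–Schwarz bound the sum of increments over $2^j\le s<2^{j+1}$ by $B\,2^{j(1-\theta)/2}$. Sum over $j$ and apply Theorem 1. ∎

### B. A network that forgets completely

In this subsection $n=1$. Define

$$g_0=\frac{\sqrt\alpha}{(1+\sqrt\alpha)^2},\qquad\lambda=1-\Delta+\Delta\frac g{g_0}.$$

**Theorem 2.** *In the Hopfield model with $g<g_0$, for $t\ge1$,*

$$m(t)\asymp\lambda^tt^{-3/2},\qquad\|\phi_t\|\asymp\lambda^tt^{-3/4},\qquad\bar m(t)\asymp t^{-3/4}.$$

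The proof compares the network with its linearization $\mathcal A=1-\Delta+\Delta\beta W$. Put $b_t=\langle\xi,\mathcal A^t\xi\rangle$. The following estimates hold at every gain and are proved in the Appendix.

**Lemma 5.** *For $n=1$:*

*(a) $b_t\asymp\lambda^t(t+1)^{-3/2}$, $\langle\xi,\mathcal A^tx_0\rangle=ab_t$, and $\|\mathcal A^tx_0\|\le(a+\sigma)\sqrt{b_{2t}}$.*

*(b) $\langle y,x_t\rangle\le\langle y,\mathcal A^{t-s}x_s\rangle$ for $y\in\mathcal K$ and $s\le t$.*

*(c) $K(t,s)\ge\beta\Delta\,b_{t-s-1}\exp\big(-\sum_{s<\tau\le t}\|x_\tau\|^2\big)$ for $s<t$.*

*(d) $(1+\sqrt\alpha)\|\phi_t\|\ge\sqrt\alpha\,K(t,s)\|\phi_s\|$ for $s\le t$.*

*Proof of Theorem 2.* Equation (4) gives $d_{t+1}\ge\Delta\alpha\beta K(t,0)\delta_0$. For any $g\le g_0$, the sequence $b_t$ is bounded, so Lemma 5(c) and Eq. (18) imply

$$m(t+1)\ge c\,b_{t-1}\exp\Big(-\sum_{\tau\le t}\|x_\tau\|^2\Big)\qquad(t\ge1). \tag{19}$$

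Note that Eq. (18) does not require a lower bound on the activity.

For $g<g_0$, Eq. (7) gives $\|x_t\|\le\lambda^t\|x_0\|$ with $\lambda<1$. The sum in Eq. (19) is then bounded, and $m(t)\ge cb_t$.

Applying Lemma 5(b) with $s=0$, first to $y=\xi$ and then to $y=x_t$, gives the upper bounds

$$m(t)\le\langle\xi,x_t\rangle\le ab_t,\qquad\|\phi_t\|\le\|x_t\|\le(a+\sigma)\sqrt{b_{2t}}.$$

It remains to bound the activity from below. Lemma 5(b) also gives

$$cb_{2t}\le\langle\xi,x_{2t}\rangle\le\langle\mathcal A^t\xi,x_t\rangle\le\sqrt{b_{2t}}\,\|x_t\|.$$

Thus $\|x_t\|\asymp\lambda^tt^{-3/4}$. Since $\|h_s\|\le\|\phi_s\|$, iterating Eq. (1) for $\ell$ steps gives

$$\|x_t\|\le(1-\Delta)^\ell\|x_{t-\ell}\|+\max_{t-\ell\le s<t}\|\phi_s\|.$$

Because $1-\Delta<\lambda$, we can fix $\ell$ so that the first term is at most $\|x_t\|/2$ for large $t$. By Lemma 5(c,d), the maximum is at most $B\|\phi_t\|$. Hence $\|\phi_t\|\asymp\|x_t\|$. ∎

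### C. Arbitrary load and gain

We can now remove the assumption on the activity.

**Theorem 3.** *Let $n=1$, or let $n$ be even with an admissible time step. For every $\alpha,g,a,\sigma>0$,*

$$\lim_{t\to\infty}\frac{\log\bar m(t)}{\sqrt t}=0.$$

*For $n=1$, the same statement holds for the raw overlap $m(t)$ if and only if $g\ge g_0$.*

*Proof.* Since $m\le\bar m\le1$, only lower bounds are needed for the limits. Recall that $\|\phi_t\|\ge m(t)>0$ at every finite time.

**Hopfield model, $g>g_0$.** Here $b_t\to\infty$. Choose $\ell$ with

$$\frac{\sqrt\alpha}{1+\sqrt\alpha}\,\beta\Delta\,b_{\ell-1}\ge4.$$

By Lemma 2 and Eq. (10), there is $q_0>0$ such that, for large $s$, the condition $\|\phi_s\|\le q_0$ implies $\sum_{s<\tau\le s+\ell}\|x_\tau\|^2\le\log2$. In that case Lemma 5(c,d) gives $\|\phi_{s+\ell}\|\ge2\|\phi_s\|$.

If instead $\|\phi_s\|>q_0$ and $s$ is large, Lemma 2 gives $\|\phi_{s+\ell}\|\ge q_0/2$. Hence $\inf_t\|\phi_t\|>0$, and part (b) of the Corollary applies.

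**Hopfield model, $g=g_0$.** The function $\coth^2x-x^{-2}$ is positive and has positive limits at zero and infinity. Therefore $\tanh^2x\le x^2/(1+cx^2)$, and Jensen's inequality gives $\|\phi_t\|^2\le\|x_t\|^2/(1+c\|x_t\|^2)$. It follows that

$$\|x_{t+1}\|\le(1-\Delta)\|x_t\|+\Delta\|\phi_t\|\le\|x_t\|-c\|x_t\|^3.$$

Thus $\|x_t\|^2\le B/t$, and Eq. (19) gives $m(t)\ge c\,t^{-B}$.

**Hopfield model, $g<g_0$.** By Theorem 2, $\bar m$ decays as a power while $m$ decays exponentially.

**Dense models.** If $\inf_t\|\phi_t\|>0$, apply part (b) of the Corollary. Otherwise, Lemma 2 and Eq. (10) give $\liminf_t\|x_t\|=0$. Since $n\ge2$,

$$\|x_{t+1}\|\le(1-\Delta)\|x_t\|+B\|x_t\|^2.$$

Once $\|x_t\|$ is small, it decays geometrically. The product $\prod_t\big(1+B\|x_t\|/(1-\Delta)\big)$ then converges, so $\|x_t\|\le B(1-\Delta)^t$.

On the other hand, $d_t\ge2a(1-\Delta)^t$ and Eq. (18) give $m(t)\ge c(1-\Delta)^t$. Hence $\inf_t\bar m(t)>0$. ∎

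Since $g_0\le1/4$, the gain $g=1.5$ used in Ref. [2] keeps the Hopfield model active at every load. When activity does die out, the interaction orders behave differently. A Hopfield network with $g<g_0$ loses the direction of the pattern, whereas a dense network keeps a positive normalized overlap forever.

## V. Discussion

### A. Prior work on late-time retrieval

Amit, Gutfreund and Sompolinsky [1] reported a remnant overlap in simulations above capacity. Gardner, Derrida and Mottishaw [5] computed the first steps of parallel dynamics, and Amari and Maginu [6] and Horner et al. [7] treated later times approximately. Clark [2] solved the full graded-activity equations numerically over finite horizons.

More recently, Sumikawa and Kabashima [8] found slow relaxation in the DMFT of binary dense models without diagonal interactions. Ref. [9] reports power-law persistence in zero-temperature Hopfield dynamics. We know of no earlier proof of a slower-than-exponential lower bound on the overlap in the nonlinear DMFT of Ref. [2].

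For spin glasses, a response at diverging lags is central to the theories of Sompolinsky [10] and of Cugliandolo and Kurchan [11], where it is part of an asymptotic ansatz. Lemma 4 derives such a response from the finite-time equations. Whether the initial condition is eventually forgotten has been studied numerically [12, 13].

The quadratic spherical model is exactly solvable [14], and its aging has been proved [15]. The exponent $3/4$ comes from that model. Theorem 2 establishes it for the tanh network at weak gain, and serves here to limit possible improvements of Theorem 3.

### B. Origins of the methods

The recursion in Lemma 3 adapts the projection arguments in Bolthausen's construction of TAP solutions [16] and in the lower bounds for first-order methods of Celentano, Montanari and Wu [17]. The barrier in its last step is a form of the de Almeida–Thouless instability [18]. Our contribution is to combine this recursion with positivity. The mean response then controls the error in the recursion, and the resulting long-lag response carries the cue forward in time.

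Representing a random matrix by an isometry and its adjoint is standard in free probability [19]. Lemma 2 is a mean-field version of the discrete-time Lyapunov argument of Marcus and Westervelt [20].

### C. Outlook

Our theorems take $N\to\infty$ before $t\to\infty$ and do not give lifetimes for finite networks. The constants are not numerically sharp. For dense models, our sufficient condition for energy descent also requires smaller steps than those simulated in Ref. [2], although Theorem 1 applies at those steps.

We have not determined whether every active network retains a positive remnant overlap. The Corollary restricts how this could fail. With an admissible time step, the state would have to make infinitely many macroscopic moves, and its excess energy could not be $O(t^{-\theta})$ for any $\theta>1$. A proof that $M_\epsilon(t)=O(\log t)$, as expected when correlation times grow in proportion to age, would improve the lower bound to a power law.

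## Appendix: Comparison with the linear Hopfield network

We prove Lemma 5.

**(a)** Since $G$ is an isometry and $G^*\xi=0$, the vectors $G^j\xi$, $j\ge0$, are orthonormal. On their span, $W$ is the Jacobi matrix with diagonal entries $1+\alpha$ and off-diagonal entries $\sqrt\alpha$. Its spectral measure at $\xi$ is the semicircle law $\nu$ on $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. The square-root edge gives

$$b_t=\int(1-\Delta+\Delta\beta y)^t\,d\nu(y)\asymp\lambda^t(t+1)^{-3/2}.$$

The vectors $G^jz/\sigma$ form a second orthonormal chain, orthogonal to the first. On this chain, $W$ has the same matrix except that its first diagonal entry is $\alpha$. All entries are nonnegative, so $\langle z,\mathcal A^{2t}z\rangle\le\sigma^2b_{2t}$. The remaining statements follow from $x_0=a\xi+z$.

**(b)** By Eq. (5) and Lemma 1, for $y\in\mathcal K$,

$$G^*y=\beta\sum_s\mathbb E[\partial y/\partial\eta_s]\,\mu_s\in\mathcal K.$$

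The relations $G^*G=1$ and $G^*Q=QG=0$ express every power of $W$ as a nonnegative combination of the operators $G^i(G^*)^j$ and $G^iQ(G^*)^j$. Lemma 1 therefore gives $\langle y,W^ky'\rangle\ge0$ for all $y,y'\in\mathcal K$ and $k\ge0$.

Iterating Eq. (1),

$$x_t=\mathcal A^{t-s}x_s-\Delta\beta\sum_{s\le\tau<t}\mathcal A^{t-1-\tau}W(x_\tau-\phi_\tau).$$

The function $x-\tanh x$ is odd and nondecreasing, so $x_\tau-\phi_\tau\in\mathcal K$. Taking the inner product with $y$ proves (b).

**(c)** The response $R(t,s)=\partial x_t/\partial\eta_s$ satisfies $R(s+1,s)=\Delta$ and, for $t>s$,

$$R(t+1,s)=(1-\Delta)R(t,s)+\Delta\alpha\beta\sum_{s<\tau\le t}K(t,\tau)\phi'(x_\tau)R(\tau,s).$$

It is a polynomial in the slopes $\phi'(x_\tau)$ with nonnegative deterministic coefficients. Let $\tilde R$ be its value when each slope is replaced by $e_\tau=\exp(-\|x_\tau\|^2)$. Since $\phi'(x)\ge e^{-x^2}$, Jensen's inequality applied to each monomial gives $S(t,s)\ge e_t\tilde R(t,s)$.

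Let $S^0_\ell$ and $K^0_\ell$ be the kernels at lag $\ell$ that solve this recursion and $K=1+\beta SK$ with all slopes equal to one. A joint induction on the lag gives

$$\tilde R(t,s)\ge S^0_{t-s}\prod_{s<\tau<t}e_\tau,\qquad S(t,s)\ge S^0_{t-s}\prod_{s<\tau\le t}e_\tau,\qquad K(t,s)\ge K^0_{t-s}\prod_{s<\tau\le t}e_\tau.$$

The induction closes because $e_\tau\le1$ and the factors in each term involve disjoint sets of times.

To identify $K^0$, use generating functions $\hat S,\hat K$ in a formal variable $X$, and put $p=\Delta X/[1-(1-\Delta)X]$. Then

$$\hat S=p(1+\alpha\beta\hat K\hat S),\qquad\hat K=1+\beta\hat S\hat K.$$

Thus $k=\hat K-1$ is the unique formal solution without constant term of

$$k=\beta p\,(1+k)(1+\alpha k).$$

This is the quadratic equation for the Stieltjes transform of $\nu$ at $1/(\beta p)$. Therefore

$$k=\int\frac{d\nu(y)}{(\beta p)^{-1}-y}=\beta\Delta\sum_{\ell\ge1}b_{\ell-1}X^\ell,$$

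which proves (c).

**(d)** All entries of $K$ and $C$ are nonnegative, so $\|\mu_t\|\ge\sqrt\alpha\,K(t,s)\|\phi_s\|$. Equation (6) gives $\|\mu_t\|\le(1+\sqrt\alpha)\|\phi_t\|$. ∎
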